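# Pulsing with convex costs in the optimizing acquisition and retention over time problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditkowski analyzed two dynamic models of a monopolist's spending on customer acquisition and retention, the total cost model and the cost per customer model. In his simulations acquisition has at most one peak, and there is at most one 'blitz', a period in which all customers are retained. We examine whether this shape follows from convexity of the costs. In the total cost model it does. In the cost per customer model it does not. For any finite calendar of campaigns that starts at time zero and ends before the horizon, and every sufficiently long horizon $T$, we construct smooth strictly convex costs for which every optimal strategy follows the calendar, up to $o(T)$ in the dates. The costs depend on the calendar and on $T$. Acquisition alternates between two prescribed levels of order $1/T$ and, if these are far enough apart, each campaign comes with a separate blitz. Between campaigns the loss of customers is exponentially small. A general inequality shows that this is unavoidable when the growth rate of the customer base stays below the discount rate, and the example attains its exponent asymptotically.

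**Mathematics Subject Classification.** 34B15, 34E05, 49K15, 49N45, 90B60.

## 1. Introduction

A firm that treats its customers as assets has to decide when to spend on acquiring them and when to spend on keeping them. It seldom knows its cost functions, although it can usually assume that both activities have diminishing returns. It is therefore useful to know which features of the optimal plan follow from this assumption alone. One would expect, for example, that a firm in an unchanging market should not stop and restart its campaigns many times. This paper shows that the answer depends on whether costs are charged in total or per customer.

### 1.1. Earlier work

Blattberg and Deighton [2] proposed to set the two budgets so as to maximize customer equity. Their balance has since been studied empirically [12], under limited capacity [11], and in a diffusion model of a subscription service [1].

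Ditkowski [5] gave a mathematical analysis of the two monopoly models considered here. For both he proved that the state variables are monotone. For the total cost model he proved that the acquisition effort decreases in time, and he found the sign of the derivative of the retention rate at the two ends of the horizon (Propositions 2.3 and 2.4 of [5]). For the cost per customer model he proved that the firm begins with a blitz (Proposition 3.5 of [5]). His simulations, with quadratic costs, show more than this: at most one blitz and at most one peak of acquisition. We know of no later published result on the shape of the optimal strategies in these models.

Alternation between high and low spending is known in the advertising literature as pulsing. In the classical one-state models, concave response favors even spending [13]. Pulsing has been derived from S-shaped response [8], from S-shaped response combined with a filter [6], from fixed and switching costs [7], and from wearout [9, 10]. None of these features is present in the models of [5].

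Our example is closest in spirit to the indeterminacy theorem of Boldrin and Montrucchio [3], by which any smooth dynamics is optimal for some concave problem with heavy discounting. There one may choose a return function of the current and the next state. Here the dynamics and the revenue are fixed, and only two convex functions, each of a single control, may be chosen.

### 1.2. The models

We use the non-dimensional form of [5], in which the discount rate is 1. Let $a(t)$ be the fraction of the market acquired by time $t$, and let $x(t)$ be the fraction of acquired customers who are still active. A *strategy* consists of a measurable retention rate $r(t)\in[0,1]$ and a bounded measurable acquisition effort $g(t)\ge0$. For given $\rho,\gamma>0$,
$$x'=-\rho(1-r)x,\qquad a'=\gamma(1-a)g,\qquad x(0)=1,\quad a(0)=0. \tag{1.1}$$
In the total cost model the firm maximizes
$$E=\int_0^T\big[ax-C(r)-K(g)\big]e^{-t}\,dt, \tag{1.2}$$
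and in the cost per customer model it maximizes
$$E=\int_0^T\big[ax\,(1-c(r))-(1-a)\,k(g)\big]e^{-t}\,dt. \tag{1.3}$$
A *blitz* is an interval on which $r=1$.

A cost function is *admissible* if it is smooth, vanishes at 0 together with its derivative, and has a positive second derivative. For acquisition costs we also require the derivative to tend to infinity. No sign is prescribed for third derivatives. None is used in the proofs of [5], whose examples are quadratic.

Under an additional bound $g\le G$, optimal strategies exist by the Filippov–Cesari theorem [4], since (1.1) is affine and the integrands are concave in the controls. They satisfy Pontryagin's maximum principle, in normal form because the final state is free. The resulting conditions, (2.1) and (3.2) below, give $K'(g)\le\gamma$ and $k'(g)\le\gamma$ respectively, whatever $G$ is. The bound can therefore be dropped. Optimal controls are always represented by the continuous functions that the maximum principle provides.

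Throughout the paper we write
$$\langle u\rangle(t)=\int_t^Tu(p)e^{t-p}\,dp,\quad\text{so that}\quad \langle u\rangle'=\langle u\rangle-u,\qquad \langle u-u'\rangle=u-u(T)e^{t-T}. \tag{1.4}$$

### 1.3. Results

In Section 2 we prove that in the total cost model, with any admissible costs, the optimal retention rate first rises and then falls. Thus there is at most one blitz.

Section 3 contains the main result, Theorem 3.2. In the cost per customer model, for any $\rho$ and $\gamma$, any finite calendar of campaigns that starts at time zero and ends before the horizon is followed by all optimal strategies, up to $o(T)$ in the dates. This requires a long horizon, and costs chosen for that calendar and horizon. Hence convexity bounds neither the number of peaks of acquisition, nor their height relative to the troughs, nor the number of blitzes. On the scale of a long horizon, the monotonicity proved in [5] is the only restriction on the curve $a(t)$ (Proposition 3.7).

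One restriction on pulsing does hold for all admissible costs. If $a'/a\le\alpha<1$ from some time on, and acquisition is later to exceed its positive level at that time for a total duration $S$, then the firm can lose at most a fraction $2e^{-(1-\alpha)S}$ of its customers beforehand (Proposition 3.1). The example shows that the exponent is sharp as $\alpha\to0$. Conclusions are given in Section 4.

## 2. The total cost model

An optimal strategy for (1.2) satisfies
$$K'(g)=\gamma\langle(1-a)x\rangle,\qquad C'(r)=\min\{P,C'(1)\},\qquad P=\rho\langle ax\rangle, \tag{2.1}$$
see (2.24) and (2.28) of [5]. In particular $g>0$ and $r>0$ on $[0,T)$, and $r$ is Lipschitz. By Proposition 2.3 of [5], $g$ is decreasing. Hence $a$ is concave and $a'/a$ is strictly decreasing.

### 2.1. Analysis of the total cost model

The next proof uses the classical device of perturbing a solution by a piece of its own derivative.

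**Proposition 2.1.** *For admissible $C$ and $K$ and every optimal strategy, there is $t^*\in(0,T)$ such that $r$ is nondecreasing on $[0,t^*]$ and nonincreasing on $[t^*,T]$.*

*Proof.* Put $u=ax$, $\psi=u'/u=a'/a-\rho(1-r)$ and $\pi=P'=P-\rho u$. Then
$$\pi'=\pi-\rho u\psi,\qquad \pi(0)>0>\pi(T).$$
If the assertion fails, there are $0<t_1<t_2<T$ with $\pi(t_1)=\pi(t_2)=0$ and $\pi>0$ in between. On this interval $r'\ge0$. Since $\pi'(t_1)\ge0$, we have $\psi(t_1)\le0$.

Let $\chi(t)=\rho\int_0^tr'\mathbf 1_{[t_1,t_2]}$. Since $a'/a$ decreases, $\psi\le\chi$ on $[t_1,t_2]$. Therefore
$$0<\pi(t)e^{-t}=\rho\int_t^{t_2}u\psi e^{-p}dp\le\rho\int_t^{t_2}u\chi e^{-p}dp,\qquad t_1<t<t_2. \tag{2.2}$$
In particular $\chi(t_2)>0$.

For small $\epsilon>0$ replace $r$ by $r-\epsilon r'\mathbf 1_{[t_1,t_2]}$, which takes values in $[0,1]$, and keep $g$. Then $x$ becomes $xe^{-\epsilon\chi}$. Almost everywhere either $r'=0$, or $C'(r)=P$ and $C''(r)r'=\pi$. Hence, at $\epsilon=0$,
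$$\frac{dE}{d\epsilon}=\int_{t_1}^{t_2}(C'(r)-P)r'e^{-t}dt=0,\qquad \frac{d^2E}{d\epsilon^2}=\int_{t_1}^Tu\chi^2e^{-t}dt-\int_{t_1}^{t_2}\pi r'e^{-t}dt .$$
By (2.2) and Fubini's theorem, the last integral is at most $\int_{t_1}^{t_2}u\chi^2e^{-t}dt$. The second derivative is therefore at least $\chi(t_2)^2\int_{t_2}^Tue^{-t}dt>0$, which contradicts optimality. $\square$

## 3. The cost per customer model

It is convenient to use the variables
$$h=\gamma g,\quad v=\rho(1-r),\quad b=1-a,\quad f(v)=1-c(1-v/\rho),\quad \Phi(h)=k(h/\gamma).$$
Then $x'=-vx$, $a'=hb$ and $E=\langle axf(v)-b\Phi(h)\rangle(0)$. Define
$$\kappa(\mu)=\max_{h\ge0}\,[\mu h-\Phi(h)],\qquad H(\lambda)=\max_{0\le v\le\rho}\,[f(v)-\lambda v]. \tag{3.1}$$
The function $\kappa$ is nonnegative and nondecreasing, and $H$ is nonincreasing.

Let $\mu$ and $a\lambda$ be the current-value adjoint variables of $a$ and $x$, where $\lambda$ is defined when $a>0$. The maximum principle states that $h(t)$ and $v(t)$ attain the maxima in (3.1), and that
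$$\mu'=\mu+\kappa(\mu)-xf(v),\qquad \lambda'=\Big(1-\frac{a'}a\Big)\lambda-H(\lambda),\qquad \mu(T)=\lambda(T)=0. \tag{3.2}$$
In integrated form,
$$b\mu=\big\langle b\,(xf(v)+\Phi(h))\big\rangle,\qquad ax\lambda=\langle axf(v)\rangle. \tag{3.3}$$
For interior controls $k'(g)=\gamma\mu$ and $c'(r)=\rho\lambda$, and (3.3) becomes (3.7)–(3.8) of [5].

### 3.1. Analysis of the cost per customer model

The following inequality is a substitute for the monotonicity of $g$.

**Proposition 3.1.** *Let $c$ and $k$ be admissible, and consider a strategy that satisfies the maximum principle. Let $0<t_0\le t\le T$, and assume that*
$$g(t_0)>0,\qquad \alpha:=\max_{[t_0,T]}a'/a<1.$$
*Let $S$ be the measure of $\{p\in[t,T]:g(p)>g(t_0)\}$. Then*
$$1-\frac{x(t)}{x(t_0)}\le 2e^{-(1-\alpha)S}. \tag{3.4}$$

*Proof.* We work on $[t_0,T]$. Since $H(0)=1$, there is $L>0$ with $H(L)=(1-\alpha)L$. Call this common value $B$.

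By (3.2), $\lambda'>0$ whenever $\lambda>L$, and $\lambda'<0$ whenever $\lambda<0$. Since $\lambda(T)=0$, it follows that $0\le\lambda\le L$. Then $\lambda'\le\lambda-B$, so $\lambda\ge\underline\lambda$, where $\underline\lambda(p)=B(1-e^{p-T})$. As $f(v)=H(\lambda)+\lambda v$, we obtain
$$B+\underline\lambda v\le f(v)\le B+Lv. \tag{3.5}$$

Put $x_0=x(t_0)$, $\mu_0=\mu(t_0)>0$, $F=\mu_0+\kappa(\mu_0)$, $m=\mu-\mu_0$ and $d=x_0-x$. Then $d'=xv$ and
$$m'=(1+\beta)m+F-xf(v), \tag{3.6}$$
where $\beta\ge0$ is a bounded difference quotient of $\kappa$. Also $g>g(t_0)$ exactly when $m>0$.

We first show that
$$Bx_0-F\le Bx_0e^{t_0-T}. \tag{3.7}$$
We may assume $F<Bx_0$. By (3.5), (3.6) and $B+\underline\lambda'=\underline\lambda$, the function $n=m+\underline\lambda d$ satisfies
$$n'\le(1+\beta)n-(Bx_0-F),\qquad n(t_0)=0.$$
Therefore $-F\le-\mu_0=n(T)\le-(Bx_0-F)(e^{T-t_0}-1)$, which is (3.7).

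Now let
$$Q=\frac{m_++Ld}{Lx_0}-e^{t_0-T}.$$
Where $m>0$, (3.5)–(3.7) give
$$(m+Ld)'\ge m+Bd-(Bx_0-F)\ge(1-\alpha)\big(m+Ld-Lx_0e^{t_0-T}\big).$$
Almost everywhere else, $Q'=d'/x_0\ge0$. Thus $Q'\ge(1-\alpha)\mathbf 1_{\{m>0\}}Q$ almost everywhere. Since $m(T)<0$, we have $Q(T)\le1$, and so $Q(t)\le e^{-(1-\alpha)S}$. Finally, $d(t)/x_0\le Q(t)+e^{t_0-T}$ and $S\le T-t_0$. $\square$

### 3.2. An example with a prescribed calendar

Fix $\rho,\gamma>0$, two levels $0<\eta_0<\eta_1$, and dates
$$0=\sigma_1<\tau_1<\sigma_2<\dots<\sigma_N<\tau_N<\sigma_{N+1}=1,$$
measured as fractions of the horizon. The intervals $[\sigma_j,\tau_j]$, $1\le j\le N$, are the *campaigns*, and $I$ is their union. The intervals $(\tau_j,\sigma_{j+1})$ are the *pauses*. Put
$$\theta(s)=-|I\cap[s,1]|,\qquad Y(s)=\eta_0s+(\eta_1-\eta_0)\,|I\cap[0,s]|,\qquad \theta_j=\theta(\tau_j),\quad Y_j=Y(\tau_j).$$
The function $\theta$ is nondecreasing and 1-Lipschitz, and $\theta(s)>s-1$ for $s<1$. For $s<\tilde s$,
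$$Y(\tilde s)-Y(s)\ge\eta_1\big(\theta(\tilde s)-\theta(s)\big), \tag{3.8}$$
with strict inequality if $(s,\tilde s)$ meets a pause.

**Theorem 3.2.** *There are admissible costs $c_T,k_T$, defined for all large $T$, with the following property. Let $\delta>0$, and let $T$ be large enough in terms of $\delta$ and the data above. Then every optimal strategy for (1.3) satisfies (i) and (ii) at every time $t=Ts\in(0,T)$ for which $s$ is at distance at least $\delta$ from $\tau_1,\sigma_2,\dots,\tau_N,1$.*

*(i) If $s$ is in a campaign, then $|\gamma g(t)-\eta_1/T|\le e^{-2T}$. If in addition*
$$\frac{\eta_0}{\eta_1}<\frac{e^{\eta_1\tau_1}-1}{e^{\eta_1}-1}, \tag{3.9}$$
*then $r(t)=1$.*

*(ii) If $s$ is in a pause, then $|\gamma g(t)-\eta_0/T|\le e^{-2T}$ and*
$$T^{-2}e^{T\theta(s)}\le\rho(1-r(t))\le2T^{-2}e^{T\theta(s)}.$$

Under (3.9), every optimal strategy therefore has at least $N$ separate blitzes.

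The idea of the construction is as follows. Acquisition is almost free up to the low rate, and between the two rates it just breaks even. The marginal cost of retention is a staircase, in which each step is much wider than the one before. The $j$th cut in retention spending becomes worthwhile when $a$ reaches $1-e^{-Y_j}$. The prospect of this saving tips acquisition above break-even. Once the cut is made, the loss of customers tips it back, until the next and larger saving is near enough to outweigh that loss.

To define the costs, put
$$\varepsilon=e^{-2T},\qquad h_0=\frac{\eta_0}T,\qquad h_1=\frac{\eta_1}T,\qquad \mu_*=\frac1{1+h_0},\qquad \omega(y)=\frac1{e^y-1},$$
$$v_0=0,\qquad v_j=T^{-2}e^{T\theta_j},\qquad w_j=h_0\,\omega(Y_j)\qquad(1\le j\le N).$$
Choose a smooth function $W$ on $[0,\rho]$ with $W'<0$ and
$$W(2v_{j-1})=\Big(1+\frac1T\Big)w_j,\quad W(v_j)=w_j\quad(1\le j\le N),\qquad W(2v_N)=-\frac12,\quad W(\rho)=-1. \tag{3.10}$$
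This is possible for large $T$, since the nodes increase strictly and the prescribed values decrease strictly. Let
$$D(v)=\int_0^vW,\qquad f(v)=1+v+D(v),\qquad \Lambda=f(\rho).$$
Then $f$ increases from 1 to $\Lambda\le1+2\rho$. Choose an admissible $\Phi$, quadratic for large $h$, with
$$\Phi'(h_0-\varepsilon)=\varepsilon,\qquad \Phi'(h_0)=\mu_*,\qquad \Phi'(h_1)=\mu_*+\varepsilon,\qquad \Phi'(h_1+\varepsilon)=\Lambda. \tag{3.11}$$
The costs
$$c_T(r)=1-f(\rho(1-r))/\Lambda,\qquad k_T(g)=\Phi(\gamma g)/\Lambda$$
are admissible, because $f(\rho)=\Lambda$, $f'(\rho)=0$ and $f''<0$.

From now on we maximize $\Lambda E$, so that (3.1)–(3.3) hold with the functions $f$ and $\Phi$ just defined. The control $v$ maximizes $D(v)-(\lambda-1)v$. Hence, for every $\bar v\in[0,\rho]$,
$$\lambda-1\ge W(\bar v)\ \Rightarrow\ v\le\bar v,\qquad\quad \lambda-1\le W(\bar v)\ \Rightarrow\ v\ge\bar v. \tag{3.12}$$

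### 3.3. Estimates

In this section $T$ is large and the strategy is any optimal one. The letter $M$ denotes positive constants. These, and the constants implied by $O(\cdot)$, depend only on $\rho,\eta_0,\eta_1$ and the dates. Define
$$y(t)=\int_0^th,\qquad z=1-x,\qquad Z=z+\langle z'\rangle+Te^{t-T}.$$
Then $b/a=\omega(y)$ and $z'=xv$. By (1.4),
$$Z'=Z-z,\qquad Z=\langle z\rangle+(T+z(T))e^{t-T}=\int_0^Txv\,e^{-(p-t)_+}dp+Te^{t-T}. \tag{3.13}$$
Apart from its last term, $Z$ is the past loss of customers plus the discounted future loss.

**Proposition 3.3.** *On $(0,T]$ we have $a>0$ and*
$$h\le h_1+\varepsilon,\qquad b,\,x\ge1/M,\qquad -\rho e^{t-T}\le D(v)\le Mv/T.$$
*On $(0,T-1]$ we have $h\ge h_0-\varepsilon$ and $v\le2v_N=2T^{-2}$.*

*Proof.* Since $f\ge1$, (3.3) gives $\mu>0$ on $[0,T)$. Hence $a>0$ and $\lambda\ge0$ on $(0,T]$. From $\mu'\ge\mu-\Lambda$ we get $\mu\le\Lambda$. Thus $h\le h_1+\varepsilon$ and $b\ge1/M$.

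Since $H\ge f(0)=1$, we have $\lambda'\le\lambda-1$, and so $\lambda-1\ge-e^{t-T}$. Comparison with the control value 0 gives $D(v)\ge(\lambda-1)v\ge-\rho e^{t-T}$. Concavity gives $D(v)\le W(0)v\le Mv/T$.

For $t\le T-1$ we have $\lambda-1>-1/2$, so $v\le2v_N$ by (3.12). Consequently $x\ge1/M$ on $[0,T]$. Now (3.3) gives $\mu\ge1/M>\varepsilon$ for $t\le T-1$, and hence $h\ge h_0-\varepsilon$ there. $\square$

By (3.11) and Proposition 3.3, the function $R=\Phi(h)-\mu_*(h-h_0)$ is $O(\varepsilon)$ on $[0,T-1]$ and $O(1)$ on $[T-1,T]$. Thus
$$\langle|R|\rangle=O(e^{t-T}). \tag{3.14}$$
Since $axf(v)=ax-(ax)'+a'x+axD(v)$, (1.4) also gives, for any strategy,
$$\langle axf(v)\rangle=ax+\langle a'x+axD(v)\rangle+O(e^{t-T}). \tag{3.15}$$

**Proposition 3.4.** *The adjoint variables satisfy*
$$-z+\frac Z{MT}-MTe^{t-T}\le\mu-\mu_*\le-z+\frac{MZ}T,\qquad 0\le t\le T, \tag{3.16}$$
$$\lambda-1=\omega(y)\big(\langle h\rangle+O(T^{-2})\big),\qquad 0<t\le T-\sqrt T. \tag{3.17}$$
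*Moreover, for each fixed $\delta>0$ and all large $T$,*
$$v(t)\le2v_{j-1}\quad\text{whenever}\quad 0<t\le T-\sqrt T\ \text{ and }\ y(t)\le Y_j-\delta. \tag{3.18}$$

*Proof.* Let $n=\mu-\mu_*+z$. We have $\mu'=(1+h)\mu-\Phi(h)-xf(v)$ and $\mu_*(1+h_0)=1$. Hence
$$n'=(1+h)n-hz-xD(v)-R.$$
Multiply by $be^{-t}$, integrate from $t$ to $T$, and use (3.14). The result is
$$\mu-\mu_*=-z+b^{-1}\langle a'z+bxD(v)\rangle+O(e^{t-T}).$$
The upper bound in (3.16) follows from $a'\le M/T$ and $D(v)\le Mv/T$, since each of $\langle z\rangle$, $\langle xv\rangle$ and $Te^{t-T}$ is at most $Z$. The lower bound follows from $a'\ge1/(MT)$ on $[0,T-1]$, from $\langle z\rangle\ge Z-(T+1)e^{t-T}$, and from $D(v)\ge-\rho e^{t-T}$.

Next, (3.3) and (3.15) give
$$ax(\lambda-1)=\langle hbx\rangle+\langle axD(v)\rangle+O(e^{t-T}).$$
Let $t\le T-\sqrt T$. By Proposition 3.3, the last two terms are $O(T^{-3})$ and $x(t)=1+O(1/T)$. For $t\le p\le T-1$ we also have $|b(p)x(p)-b(t)|\le M(1+p-t)/T$. Therefore $\langle hbx\rangle=b\langle h\rangle+O(T^{-2})$. Division by $ax$ gives (3.17).

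In the same range $\langle h\rangle\ge h_0-O(T^{-2})$. If $y\le Y_j-\delta$, then (3.17) gives $\lambda-1>(1+1/T)w_j$ for large $T$. Now (3.18) follows from (3.10) and (3.12). $\square$

So far only the maximum principle has been used. The next estimate is the one place where global optimality enters.

**Proposition 3.5.** *Let $\delta>0$, $1\le j\le N$ and $t_0\ge0$. Suppose that*
$$t_1:=t_0+\frac{Y_j+\delta-y(t_0)}{h_1}\in[t_0,T-1].$$
*Then $Z(t_0)\ge v_je^{t_0-t_1}/M_\delta$, where the constant $M_\delta$ may also depend on $\delta$.*

*Proof.* By (1.4), $\langle b\rangle=b-\langle a'\rangle+O(e^{t-T})$. For any strategy that satisfies (3.14), it follows that
$$\langle b\Phi(h)\rangle=\langle a'\rangle-\mu_*h_0b+O(e^{t-T}).$$
With (3.15), the profit from time $t$ on is
$$\langle axf(v)-b\Phi(h)\rangle=ax+\mu_*h_0b+J+O(e^{t-T}),\qquad J=\langle axD(v)-a'z\rangle. \tag{3.19}$$
For the optimal strategy, $J(t_0)\le MZ(t_0)/T$.

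Consider a competing strategy, marked by tildes, that agrees with the optimal one before $t_0$. It uses $(h,v)=(h_1,0)$ on $[t_0,t_1]$ and $(h,v)=(h_0,v_j)$ on $[t_1,T]$. It satisfies (3.14). By Fubini's theorem,
$$\tilde J(t_0)=-z(t_0)\langle\tilde a'\rangle(t_0)+\int_{t_1}^T\tilde x\,\big[\tilde aD(v_j)-v_j\langle\tilde a'\rangle\big]e^{t_0-t}dt.$$
For $t\ge t_1$ we have $\tilde y\ge Y_j+\delta$, and so
$$\langle\tilde a'\rangle\le h_0\tilde b\le h_0\tilde a\,\omega(Y_j+\delta),\qquad\text{while}\qquad D(v_j)\ge v_jh_0\,\omega(Y_j).$$
On this interval $\tilde a,\tilde x\ge1/M$. Consequently
$$\tilde J(t_0)\ge\frac{v_je^{t_0-t_1}}{M_\delta T}-\frac{MZ(t_0)}T.$$
The two strategies have the same state at $t_0$. By optimality and (3.19), $\tilde J(t_0)\le J(t_0)+O(e^{t_0-T})$. Since $e^{t_0-T}\le Z(t_0)/T$, the assertion follows. $\square$

### 3.4. Asymptotic analysis

We pass to the limit on a logarithmic scale, as is usual in WKB and large deviation arguments.

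**Proposition 3.6.** *As $T\to\infty$,*
$$y(Ts)\to Y(s),\qquad T^{-1}\log Z(Ts)\to\theta(s),$$
*uniformly in $s\in[0,1]$ and over all optimal strategies.*

*Proof.* We have $0\le Z'\le Z$ and $Te^{-T}\le Z\le T+1$. Both rescaled functions are therefore uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, it suffices to identify their uniform limits $\xi$ and $\zeta$ along a sequence of horizons and optimal strategies. The function $\zeta$ is nondecreasing, $\xi(0)=0$, and $\eta_0\le\xi'\le\eta_1$. Let $s_i$ be the solution of $\xi(s_i)=Y_i$, and put $s_i=1$ if there is none. The limits have three properties.

**(a)** *If $\zeta$ is constant on an interval, then $\xi'=\eta_0$ there.*

Indeed, when $h>h_0$ we have $\mu>\mu_*$. Then $z\le MZ/T$ by (3.16), and so $(\log Z)'\ge1/2$ by (3.13). Over the interval in question $\log Z$ increases by $o(T)$, so such times have measure $o(T)$.

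**(b)** *For all $s$,*
$$\zeta(s)\le\max\{s-1,\,U_1(s),\dots,U_N(s)\},\qquad U_i(s)=\theta_i-(s_i-s)_+.$$

Fix $\delta>0$. For large $T$ in the sequence,
$$v(t)\le2\sum_{i=1}^Nv_i\mathbf 1_{\{t\ge T(s_i-\delta)\}}+\rho\,\mathbf 1_{\{t\ge T-\sqrt T\}}. \tag{3.20}$$
To see this for $t<T-\sqrt T$, apply (3.18) to the least $i$ with $t<T(s_i-\delta)$. If there is no such $i$, use $v\le2v_N$. Now insert (3.20) into the last expression in (3.13), take logarithms, and let $T\to\infty$ and then $\delta\to0$.

Since $\xi'\le\eta_1$ and $\theta_i\le0$, we also have
$$U_i(s)\le\max\{s-1,\,V_i(s)\},\qquad V_i(s):=\theta_i-\frac{Y_i-\xi(s)}{\eta_1}. \tag{3.21}$$

**(c)** *If $\xi(s)\le Y_j$ and $s+(Y_j-\xi(s))/\eta_1<1$, then $\zeta(s)\ge V_j(s)$.*

This follows from Proposition 3.5 with $t_0=Ts$, on letting $T\to\infty$ and then $\delta\to0$.

We now prove by induction that $\xi=Y$ on $[0,\sigma_j]$. This is trivial for $j=1$. Assume it for some $j\le N$.

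*The campaign.* Let $s$ be slightly larger than $\sigma_j$. Then (c) applies, and
$$\zeta(s)\ge V_j(s)=\theta(\sigma_j)+\frac{\xi(s)-\xi(\sigma_j)}{\eta_1}>\max\{\theta(\sigma_j),\,s-1\}.$$
For $i<j$ we have $U_i(s)\le\theta_i\le\theta(\sigma_j)<V_j(s)$. For $i>j$ the strict form of (3.8) gives $V_i(s)<V_j(s)$, and hence $U_i(s)<V_j(s)$ by (3.21). Thus (b) forces $U_j(s)\ge V_j(s)$, that is,
$$s_j\le s+\frac{Y_j-\xi(s)}{\eta_1}.$$
Letting $s\downarrow\sigma_j$ gives $s_j\le\tau_j<1$. Since $\xi'\le\eta_1$, it follows that $s_j=\tau_j$ and $\xi=Y$ on $[0,\tau_j]$. Now (c) gives $\zeta\ge\theta$ on $[\sigma_j,\tau_j]$.

*The pause.* Let $s^+$ be the largest number in $[\tau_j,\sigma_{j+1}]$ with $\xi(s^+)\le Y(\sigma_{j+1})$, and let $\tau_j\le s\le s^+$. Then $s-1\le\theta_j$, and $U_i(s)\le\theta_j$ for $i\le j$. For $i>j$, (3.8) applied to $[\sigma_{j+1},\tau_i]$ gives $V_i(s)\le\theta_j$. By (b) and (3.21), $\zeta(s)\le\theta_j$.

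Since $\zeta(\tau_j)\ge\theta_j$, we have $\zeta=\theta_j$ on $[\tau_j,s^+]$. By (a), $\xi=Y$ there. As $Y$ is strictly increasing, this forces $s^+=\sigma_{j+1}$, and the induction is complete.

We have shown that $\xi=Y$ and $\zeta\ge\theta$ on $[0,1]$. Since $s_i=\tau_i$ and $\theta$ is nondecreasing and 1-Lipschitz, (b) gives $\zeta\le\theta$. $\square$

*Proof of Theorem 3.2.* We may take $\delta$ small. By Proposition 3.6, the bound (3.20) holds with $s_i=\tau_i$, for all large $T$ and all optimal strategies.

(i) Let $s$ be in the $j$th campaign. By (3.18), $z(t)\le2Tv_{j-1}$. This bound is zero for $j=1$, and for $j\ge2$ we have $\theta(s)\ge\theta_{j-1}+\delta$. Also $\theta(s)\ge s-1+(1-\tau_N)$. By Proposition 3.6, $Z(t)$ is therefore exponentially larger than both $z(t)$ and $e^{t-T}$. Now (3.16) gives
$$\mu-\mu_*\ge\frac Z{2MT}\ge\frac{e^{-T}}{2M}>\varepsilon .$$
Hence $h_1\le h\le h_1+\varepsilon$.

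The same conclusion holds with $\delta/2$ in place of $\delta$, so $\langle h\rangle(t)=h_1+O(T^{-2})$. Since $Y_1=\eta_1\tau_1$, condition (3.9) says that $\eta_0\omega(Y_1)<\eta_1\omega(\eta_1)$. As $y(t)\le\eta_1$, (3.17) then gives $\lambda-1>(1+1/T)w_1=W(0)$. By (3.12), $v=0$.

(ii) Let $s$ be in the $j$th pause. We first show that $z(t)\ge v_j$. Let
$$\mathcal J=[T(\tau_j+\delta/2),\,T(\tau_j+\delta)].$$
By (1.4) and Proposition 3.6,
$$\int_{\mathcal J}\big(\langle h\rangle-h_0\big)=\int_{\mathcal J}(h-h_0)+O(1/T)=o(1).$$
The first integrand is at least $-O(T^{-2})$. By Chebyshev's inequality, $\langle h\rangle\le h_0(1+o(1))$ on at least half of $\mathcal J$. Throughout $\mathcal J$ we have $y\ge Y_j+\eta_0\delta/4$. On that half of $\mathcal J$, (3.17) therefore gives $\lambda-1<w_j$, and (3.12) gives $v\ge v_j$. Since $|\mathcal J|\to\infty$ and $x\ge1/M$, we obtain $z(t)\ge v_j$.

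Next, (3.20) with $\delta/2$ gives
$$Z(t)-z(t)\le2\sum_iv_ie^{-T(\tau_i-\delta/2-s)_+}+\rho e^{t-T+\sqrt T}+Te^{t-T}\le Mv_j.$$
Here we used $s\le\sigma_{j+1}-\delta$, which implies $s-1\le\theta_j-\delta$ and $\theta_i-(\tau_i-s)\le\theta_j-\delta$ for $i>j$. Thus $Z(t)\le Mz(t)$, and (3.16) gives $\mu<\mu_*$. Hence $h_0-\varepsilon\le h\le h_0$.

This too holds with $\delta/2$ in place of $\delta$, so $\langle h\rangle(t)=h_0+O(T^{-2})$. Since $y(t)\ge Y_j+\eta_0\delta/2$, (3.17) and (3.12) give $v(t)\ge v_j$. The bound $v(t)\le2v_j$ follows from (3.18) if $j<N$, and from Proposition 3.3 if $j=N$. Finally, $v_j=T^{-2}e^{T\theta(s)}$. $\square$

### 3.5. Consequences

In the total cost model the optimal curve $a(t)$ is always concave. In the cost per customer model it can approximate any monotone shape.

**Proposition 3.7.** *Let $\rho,\gamma,\delta>0$, and let $A:[0,1]\to[0,1]$ be continuous and nondecreasing, with $A(0)=0$. For every sufficiently large $T$ there are admissible costs for which every optimal strategy of (1.3) satisfies $|a(t)-A(t/T)|\le\delta$ on $[0,T]$.*

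*Proof.* Choose a smooth $\xi$ with $\xi(0)=0$, $\xi'>0$ and $|1-e^{-\xi}-A|\le\delta/3$. Take $0<\eta_0<\min\xi'$ and $\eta_1>\max\xi'$. Divide $[0,1]$ into $N\ge3\eta_1/\delta$ equal parts. Begin each part with a campaign, whose length is chosen so that $Y=\xi$ at the division points. Then $|Y-\xi|\le\delta/3$. Since $a=1-e^{-y}$, Proposition 3.6 completes the proof. $\square$

**Proposition 3.8.** *For all $\rho,\gamma>0$ there are admissible costs, horizons, optimal strategies and times $t_0<t$ for which, in the notation of Proposition 3.1,*
$$\alpha\to0,\qquad S\to\infty,\qquad 1-\frac{x(t)}{x(t_0)}=e^{-(1+o(1))S}.$$

*Proof.* Take $N=2$ in Theorem 3.2. Let $t_0/T$ be the midpoint of the first pause, and let $t=t_0+1$. By Proposition 3.3, $\alpha=O(1/T)$. By the theorem,
$$S\ge(\tau_2-\sigma_2)T-o(T),\qquad 1-\frac{x(t)}{x(t_0)}\ge\frac{v_1}2=\frac{e^{-(\tau_2-\sigma_2)T}}{2T^2}.$$
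This gives the lower bound. The upper bound is (3.4). $\square$

## 4. Conclusions

Under convexity alone, the two models of [5] behave very differently. When costs are charged in total, acquisition declines and retention has a single peak, whatever the admissible cost functions are. When costs are charged per customer and the horizon is long, the optimal plan may consist of any number of campaigns at prescribed dates, each with its own blitz. The results of [5] on this model therefore cannot be strengthened to a single blitz, to a single peak of acquisition, or to any bound on their number that is independent of the costs and the horizon.

The two controls pulse in different ways. Acquisition changes by an arbitrarily large factor, while retention leaves the value 1 between campaigns only by an exponentially small amount. Propositions 3.1 and 3.8 show that, for long campaigns and a slowly growing customer base, the loss of customers must be this small, and that the example has the largest possible loss on the exponential scale.

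The costs in the example are finely tuned. They depend on the horizon, and the acquisition cost is nearly linear between the two rates. The example says nothing about particular families, such as quadratic costs. It shows that any general guarantee of a simple optimal plan in the cost per customer model needs information beyond diminishing returns.
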